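# The exact data cost of conformalized performance prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much data is needed to make distribution-free predictions about the performance of a black-box learning algorithm on a fresh sample. With $n$ observations, a fresh sample of size $m$ proportional to $n$, and error level $\alpha$, there is a sharp transition at $m/(n+m)=\alpha$. Up to this point, validity is asymptotically free. Procedures valid for every algorithm and distribution can match the oracle quantile whenever cross-validation does, and can match the classical normal prediction bound when retraining noise persists. Beyond this point, every valid and informative procedure must over-cover, by an amount that we compute in closed form and attain. The same transition governs retraining under covariate shift.

**Contents.** 1 Introduction · 2 Background on subsamples · 3 The data cost of CPP · 4 Illustrative examples · 5 Future directions · A Additional proofs

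## 1 Introduction

Learning systems are rarely trained only once. Those who rely on them need to know how a *procedure* will perform on the next data set, and need an answer that holds even when nobody understands the procedure.

Conformal performance prediction (CPP), introduced by Holland [10], gives such an answer. Suppose one round of training and evaluation uses $m$ points. CPP cuts the $n$ available points into $k=\lfloor n/m\rfloor$ disjoint blocks, computes one loss from each, and reports an order statistic. A one-sided bound is finite only if $k\ge 1/\alpha-1$, and it is noisy unless $k$ is much larger. Holland notes that naive cross-validation loses the guarantee, and leaves open both data efficiency and covariate shift. In this work we address both, starting from the question

<p align="center"><i>"My data would fill only a few training sets. How much does a guarantee cost me?"</i></p>

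Later work suggests that the cost is always positive. Hierarchical conformal prediction [13], which builds on [5], and conformal risk control [1] can use all the leave-one-out losses in each block, but must lower the working level to $\alpha-(1-\alpha)/k$. Batch predictive inference [14] avoids blocks, but requires the target to be a monotone function of pointwise scores. Moreover, when $n/m$ is bounded, black-box tests of an algorithm's stability [12] or risk [15] have severely limited power.

**The price of validity.** We show that the cost is zero as soon as $n/m\ge 1/\alpha-1$. Write $\rho=m/n$ and $\gamma=m/(n+m)$, and define

$$
\beta^*=\begin{cases}\alpha, & \gamma\le\alpha,\\[2pt] 1-(1-\gamma)(\gamma/\alpha)^{\rho}, & \gamma>\alpha.\end{cases}\tag{1}
$$

For iid data, $\beta^*$ is exactly the best working level that is compatible with distribution-free coverage $1-\alpha$.

1. **Impossibility.** A valid procedure that is finite with probability tending to one has limiting miscoverage at most $\beta^*$, however benign the algorithm (Theorem 4).
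2. **Matching cross-validation.** A simple procedure with an explicit finite-sample guarantee approaches the true $(1-\beta^*)$-quantile of the loss whenever cross-validation is consistent (Theorems 6 and 7).
3. **Matching normal theory.** Cross-validation is inconsistent when performance has a linear component, as in $Z$-modulated CPP. A second valid procedure then approaches the classical prediction bound at level $\beta^*$ (Theorem 9).
4. **Covariate shift.** Items 1 and 2 persist when the whole training sample is shifted, with $\rho$ multiplied by the extreme value of the likelihood ratio (Theorem 11).

Several ingredients are borrowed. The impossibility proof uses rare contamination, as in [2, 12, 15]. Vovk [18] observed that iid sampling can gain a factor $e$ over conformal prediction, and this factor reappears at the endpoint $\beta^*=0$. Answering only when subsamples agree is a device from differential privacy [6, 17]. Reverse hypercontractivity has been used to pass from local to global agreement in property testing [4].

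**Paper outline.** Section 2 collects two facts about subsamples. Section 3 gives the procedures and guarantees, and section 4 works out examples. Proofs of the main results are in appendix A.

## 2 Background on subsamples

**General notation.** The data $D=(Z_1,\dots,Z_n)$ are iid from $P$ on an uncountable standard Borel space $\mathcal Z$, and $m<n$. We identify a law with its distribution function, and put $Q_u[F]=\inf\{t:F(t)\ge u\}$. Wasserstein distances are written $d_1,d_2$.

A *block* is an $m$-subset $S\subset[n]$. An index set also denotes the unordered points it indexes. For a symmetric measurable $A\subset\mathcal Z^m$, let $U(A)$ be the fraction of blocks lying in $A$.

In asymptotic statements, $n\to\infty$, all objects may depend on $n$, and $\rho\in(0,1)$ denotes the limit of $m/n$. We say that $X\to c$ *on* $E$ if $\mathbf P(E\cap\{|X-c|>a\})\to0$ for every $a>0$.

**Unanimous blocks.** Finner's inequality [7] concerns functions $f_S\ge0$ depending only on $(Z_i)_{i\in S}$, and weights $c_S\ge 0$ with $\sum_{S\ni i}c_S=1$ for every $i$. It states that $\mathbf E\prod_S f_S^{c_S}\le\prod_S(\mathbf Ef_S)^{c_S}$.

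Take all blocks with equal weights, and let $f_S=\eta+(1-\eta)1_A(S)$ with $\eta=e^{-\rho B}$. The left side is $\mathbf Ee^{-B(1-U(A))}\ge \mathbf E[U(A)^B]$, which gives the following.

**Lemma 1 (Unanimity implies mass).** *For every integer $B\ge1$,*
$$\big(\mathbf E[U(A)^B]\big)^{\rho}\le\eta+(1-\eta)P^m(A).$$

**Opposite verdicts.** Form $D'$ from $D$ by independently keeping each point with probability $\nu$ and redrawing it otherwise. Reverse hypercontractivity [16] states that for bounded $f,g\ge0$, $0<p<1$ and $\nu\le(1-p)^2$,

$$\mathbf E[f(D)g(D')]\ge(\mathbf Ef^p\,\mathbf Eg^p)^{1/p}.\tag{2}$$

The appendix includes a short proof for general spaces. Take $\nu=(1+\rho)/2$, $p=(1-\rho)/4$, $f=U^B$ and $g=(1-U)^B$, where $U=U(A)$.

By Hoeffding's inequality, at least $m$ points are kept, except with probability $e^{-n(1-\rho)^2/2}$. Choose a random block among them. It is a uniform block of $D$ and also of $D'$. Splitting on whether it lies in $A$ bounds the left side of (2) by

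$$e^{-n(1-\rho)^2/2}+\mathbf E[U^B(1-U)]+\mathbf E[(1-U)^BU].$$

Since $u^B(1-u)\le1/(eB)$, $f^p\ge f$ and $g^p\ge g$, we obtain the second fact.

**Lemma 2 (Opposite verdicts cannot both be likely).**
$$\mathbf E[U(A)^B]\;\mathbf E[(1-U(A))^B]\le\zeta:=\big(B^{-1}+e^{-n(1-\rho)^2/2}\big)^{(1-\rho)/4}.$$

Letting $n\to\infty$ and then $B\to\infty$ gives limiting forms of both lemmas.

**Corollary 3.** *Suppose $U(A)\to1$ on $E$. Then (i) $P^m(A)\ge\mathbf P(E)^\rho-o(1)$, and (ii) if $U(A)\to0$ on $E'$, then $\mathbf P(E)\mathbf P(E')\to0$.*

## 3 The data cost of CPP

Our formulation has the following elements.

- A measurable *performance statistic* $\ell:\mathcal Z^m\to\mathbb R$. The main example is $\ell=L(\mathcal A(z_1,\dots,z_{m-1});z_m)$ for an algorithm $\mathcal A$ and loss $L$. Random seeds can be appended to the data points.
- An *instance* $(\ell,P)$, with fresh sample $\mathbf Z\sim P^m$ and future performance $Y=\ell(\mathbf Z)\sim F$.
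- A possibly randomized *procedure*. It sees $D$, evaluates $\ell$ at finitely many adaptively chosen inputs, and returns $\widehat q\in[-\infty,\infty]$.
- *Validity*: $\mathbf P\{Y>\widehat q\}\le\alpha$ on every instance.

For $T\subset[n]$ with $|T|\ge m$, let $F_T$ be the law of $\ell$ at $m$ points drawn from $T$ without replacement, in random order. Then $\mathbf EF_T=F$. In the main example with symmetric $\mathcal A$, the law $F_S$ of a block is the empirical law of its leave-one-out losses. The law $F_D$ is that of exhaustive cross-validation.

The key function is

$$\Psi_\rho(\beta)=\max_{0\le x\le1}\big\{x-(1-\beta)x^{1+\rho}\big\}.$$

Differentiation gives $\Psi_\rho(\beta)=\beta$ for $\beta\ge\gamma$, and $\Psi_\rho(\beta)=\gamma\big(\frac{1-\gamma}{1-\beta}\big)^{1/\rho}$ otherwise. It is jointly continuous and strictly increasing in $\beta$, and $\Psi_\rho(\beta^*)=\alpha$.

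### 3.1 Warm-up: forced over-coverage

Imagine a rare point that ruins any run in which it appears. If the data miss it with probability $x$, the fresh sample misses it with probability $x^\rho$. A valid procedure must allow for this even when no such point exists.

**Theorem 4 (Impossibility).** *On every instance, every valid procedure satisfies*
$$\Psi_\rho\big(\mathbf P\{Y>\widehat q\}\big)\le\alpha+\mathbf P\{\widehat q=\infty\}.$$
*Thus, if $\mathbf P\{\widehat q<\infty\}\to1$ along a sequence of instances, then $\limsup\mathbf P\{Y>\widehat q\}\le\beta^*$. If $\beta^*<0$, there is no such sequence.*

**Remark 5.** Knowing the algorithm need not help. For the sample mean under squared loss, the proof works with $\ell$ unchanged: contaminate with $N(0,K^2)$ and let $K\to\infty$. ∎

### 3.2 CPP by agreement

To reach this limit, we let each block propose a short range of thresholds, and answer only if the ranges have a common point.

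> **Algorithm 1 (CPP by agreement).**
>
> **inputs:** $\ell$, data $D$, levels $0<2\varepsilon<\beta<1$, number of blocks $B$.
>
> Draw blocks $S_1,\dots,S_B$ independently and uniformly.
>
> Compute $\underline q_j=Q_{1-\beta}[F_{S_j}]$ and $\overline q_j=Q_{1-\beta+\varepsilon}[F_{S_j}]$.
>
> **return:** $\widehat q=\max_j\overline q_j$ if $\max_j\underline q_j\le\min_j\overline q_j$, and $\widehat q=\infty$ otherwise.

From now on $k=n/m$ need not be an integer. With $\eta$ and $\zeta$ as in section 2, put

$$\omega=\min\Big\{2\sqrt\zeta,\ (1+\eta)^{2k}\frac{\Gamma(k+1)^2}{\Gamma(2k+1)}\Big\}.$$

**Theorem 6 (Finite-sample guarantee).** *Algorithm 1 is valid whenever*
$$\Psi_\rho(\beta)+\alpha^{\rho-1}\omega+\eta\le\alpha.\tag{3}$$
*Furthermore, $Q_{1-\beta}[F]\le\widehat q\le Q_{1-\beta+2\varepsilon}[F]$ with probability at least $1-B\,\mathbf P\{\|F_S-F\|_\infty>\varepsilon/2\}$.*

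Call a sequence of instances *CV-consistent* if $\|F_D-F\|_\infty\to0$ in probability. This says only that naive cross-validation works. No rate is required.

**Theorem 7 (Matching cross-validation).** *For every $0<\beta'<\beta^*$, there is a valid procedure such that, on every CV-consistent sequence,*
$$\mathbf P\big\{Q_{1-\beta^*}[F]\le\widehat q\le Q_{1-\beta'}[F]\big\}\to1.$$
*If $\gamma<\alpha$, it can be chosen so that, for large $n$, it never returns $\infty$ on any instance.*

For continuous $F$, Theorem 4 shows that the upper inequality is unattainable for $\beta'>\beta^*$, even on a single sequence.

**Remark 8 (Two-sided intervals).** Run the check in each tail at level $\beta/2$, and answer only if both checks pass. Apply the proof of Theorem 6 to the set of blocks whose inner quantile interval lies in a given interval. This gives (3) with $2\omega$ in place of $\omega$, so the threshold is unchanged. ∎

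**Aside: agreement does not certify stability.** The check can pass with high probability on an unstable instance, so there is no conflict with [12, 15]. However, instability that can spoil the fresh run also makes the check fail part of the time, and each failure covers $Y$. The condition $\gamma\le\alpha$ says exactly that this gain pays for the damage.

### 3.3 CPP when retraining noise persists

In $Z$-modulated CPP the test point is given, so all the randomness comes from training. The center of $F_D$ then typically fluctuates on the same scale as $Y$, and blocks do not agree.

Call a sequence of instances *regular* if, after an increasing affine normalization of $\ell$,

$$\mathbf E\,d_2^2\big(F_S,\ G(\,\cdot-\Lambda(S))\big)\to0,\qquad\Lambda(S)=\sum_{i\in S}\psi(Z_i).\tag{4}$$

Here $\mathbf E\psi=0$, $m\mathbf E\psi^2\to\sigma^2$, and $m\mathbf E[\psi^2;|\psi|>a]\to0$ for all $a>0$. The law $G$ is fixed and centered, with variance $1-\sigma^2$. We also require $H=N(0,(1+\rho)\sigma^2)*G$ to be continuous with unique quantiles, which is automatic if $\sigma>0$.

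An oracle who knew this structure up to location would estimate the location by $\bar\Lambda=\frac mn\sum_{i\le n}\psi(Z_i)$. Since $Y-\bar\Lambda\Rightarrow H$, the oracle would report

$$q^\circ_\beta=\bar\Lambda+Q_{1-\beta}[H].$$

For $G=\delta_0$, this is the usual normal prediction bound.

We learn the structure from the black box and check its fit. Let $\mu(S)$ be the mean of $F_S$, let $G_S$ be $F_S$ centered, and let $\bar G$ be the average of $G_S$ over all blocks. For $|T|>m$, let $\mu(T)$ be the mean of $F_T$, and put

$$s(T)^2=\operatorname*{avg}_{S\subset T}\Big[\operatorname{var}G_S+\tfrac{|T|}{|T|-m}\big(\mu(S)-\mu(T)\big)^2\Big].$$

Let $\mu(T;z)$ be the average of $\mu$ over blocks made of $z$ and $m-1$ points of $T$. Let $\psi_T(z)$ be $\mu(T;z)-\mu(T)$ clipped to $[-\delta s(T),\delta s(T)]$. Then

$$\widehat\mu_T(S)=\mu(T)+\sum_{i\in S}\psi_T(Z_i)$$

is a linear surrogate, in the spirit of datamodels [11]. The factor $\lambda$ below is a finite-population correction, as for the jackknife histogram [19].

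> **Algorithm 2 (CPP by linear agreement).**
>
> **inputs:** $\ell$, data $D$, level $\beta$, slack $\varepsilon>0$, tolerance $0<\delta<1$.
>
> Put $h=\lfloor n/2\rfloor$. Averaging over disjoint pairs with $|T|=h$ and $|S|=m$, compute
> $$\Delta=\operatorname*{avg}_{T,S}\min\Big\{1,\frac{|s(T)-s(D)|+|\mu(S)-\widehat\mu_T(S)|+d_1(G_S,\bar G)}{s(D)}\Big\},$$
> with $\Delta=1$ if $s(D)=0$.
>
> Let $H_D$ be the law of $\mu(D)+\lambda(\mu(S)-\mu(D))+\xi$, where $S$ is uniform, $\xi\sim G_S$ and $\lambda=\sqrt{(n+m)/(n-m)}$.
>
> **return:** $\widehat q=Q_{1-\beta}[H_D]+\varepsilon s(D)$ if $\Delta\le\delta$, and $\widehat q=\infty$ otherwise.

**Theorem 9 (Matching normal theory).** *Let $\rho<1/2$, $0<\beta<\beta^*$ and $\varepsilon>0$. There are $\delta$ and $n_0$, not depending on the instance, such that Algorithm 2 is valid for all $n\ge n_0$. Furthermore, on every regular sequence,*
$$\widehat q=q^\circ_\beta+\varepsilon+o_{\mathbf P}(1).$$

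**Remark 10.** The miscoverage of $q_\beta^\circ$ tends to $\beta$, so Theorem 4 again rules out any level above $\beta^*$. The restriction $\rho<1/2$ loses nothing when $\alpha\le\Psi_{1/2}(0)=4/27$, since $\beta^*\le 0$ for larger $\rho$. ∎

### 3.4 Retraining under covariate shift

Now let $D$ come from $P_X\times P_{\mathrm{label}\mid X}$ and $\mathbf Z$ from $\widetilde P=\widetilde P_X\times P_{\mathrm{label}\mid X}$, with real labels. The two marginals are known, and $w=d\widetilde P_X/dP_X$. Validity is required for every $\ell$ and every conditional law of the label.

Weighted conformal prediction [3] applied to blocks uses weights with second moment $(\mathbf E_Pw^2)^m$, which is exponential in $m$. The true cost is far smaller. Let $m\to\infty$, and suppose $\bar w=\bar w_m$ satisfies, for all $0<a<1$,

$$m\widetilde P\{w>(1+a)\bar w\}\to0,\qquad m\widetilde P\{w>(1-a)\bar w\}\to\infty.\tag{5}$$

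For a fixed bounded $w$, this holds with $\bar w=\|w\|_\infty$.

**Theorem 11 (Covariate shift).** *Suppose $m\bar w/n\to\rho\in(0,1)$, and define $\beta^*$ by (1) with $\gamma=\rho/(1+\rho)$. Then the asymptotic conclusions of Theorem 4 hold. So does the first conclusion of Theorem 7, for sequences that are CV-consistent under $\widetilde P$.*

The last condition is unambiguous, because the proof of Theorem 7 shows that CV-consistency at one ratio in $(0,1)$ implies it at every such ratio.

## 4 Illustrative examples

### 4.1 Learners that converge

Suppose $L(\mathcal A(Z_1,\dots,Z_{m-1});Z_m)-g(Z_m)\to0$ in probability, for fixed $P$ and $g$, where $g(Z)$ has a continuous law. By Markov's inequality and the Glivenko–Cantelli theorem, the sequence is CV-consistent. The table gives limiting values of $1-F(\widehat q)$ for $\alpha=0.1$. The oracle value is $0.1$, and a dash means that the bound is not informative.

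| $n/m$ | 3 | 4 | 5 | 9 | 19 | 49 |
|---|---|---|---|---|---|---|
| Disjoint blocks [10], mean ± s.d. | – | – | – | .1 ± .090 | .1 ± .065 | .1 ± .042 |
| Hierarchical [13] | – | – | – | 0 | .053 | .082 |
| Optimum $\beta^*$ | – | .049 | .077 | .1 | .1 | .1 |

Informative prediction begins where $k^k/(k+1)^{k+1}=\alpha$. This is $k\approx3.19$ here, and $k\sim1/(e\alpha)$ for small $\alpha$.

The finite-sample terms can be very small. For $n=9m$ and $B=100$, condition (3) holds with $\beta=0.0998$ for every $m$.

### 4.2 A fixed test point

Take $\ell=L(\mathcal A(z_1,\dots,z_m);z)$. Validity holds for each $z$, and hence conditionally on the test point. Suppose $\ell=\theta+m^{-1}\sum_i\phi(Z_i)+o_{L^2}(m^{-1/2})$, where $\phi$ is fixed and centered with variance $\tau^2\in(0,\infty)$. Up to its slack, Algorithm 2 then reproduces

$$\widehat\theta_n+\Phi^{-1}(1-\beta)\,\tau\sqrt{1/m+1/n},\qquad \widehat\theta_n=\theta+n^{-1}\textstyle\sum_{i\le n}\phi(Z_i).$$

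It does so without knowing $\phi$, and remains valid if no such expansion exists.

### 4.3 A Gaussian shift

If standard Gaussian covariates are translated by a vector of length $c>0$, then (5) holds with $\bar w=\exp(c^2/2+c\sqrt{2\log m})$. At 90% confidence, the threshold for oracle performance is $n\sim9m\bar w=m^{1+o(1)}$.

## 5 Future directions

Algorithm 2 uses exhaustive averages, and its tolerance comes from a compactness argument. An explicit and cheap version would be useful. The exact cost under polynomially tailed likelihood ratios, where (5) fails, remains open. So does the extension of Theorem 9 to performance that depends nonlinearly on several linear statistics.

## A Additional proofs

**Proof of (2).** The inequality tensorizes by conditioning on one coordinate at a time, so take $n=1$. Normalize so that $\mathbf Ef^p=\mathbf Eg^p=1$. Then $\mathbf Ef,\mathbf Eg\ge1$, and so $\mathbf Ef\,\mathbf Eg\ge\mathbf Ef+\mathbf Eg-1$. Put $a=f-1$, $b=g-1$ and $\varphi(a)=a-((1+a)^p-1)/p\ge0$. The left side of (2) is at least

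$$1+\mathbf E[\varphi(a)+\varphi(b)+\nu ab].$$

It suffices to show that the integrand is nonnegative when $a\ge0$ and $b=-c\in[-1,0]$. Let $\theta=1-p$. Comparing derivatives gives $\varphi(a)\ge\theta(a-\log(1+a))$. Maximizing over $a$ then gives

$$\theta^2ac-\varphi(a)\le\theta\sum_{j\ge2}\frac{(\theta c)^j}j\le\sum_{j\ge2}\frac{c^j}j\prod_{i=1}^{j-1}\Big(1-\frac pi\Big)=\varphi(-c).\qquad\square$$

**Proof of Theorem 4.** On the given instance, list the points occurring in the data and the queries. The law of each entry has countably many atoms, so some $z^*$ almost surely never occurs. Let $\ell'=K$ on inputs containing $z^*$, and $\ell'=\ell$ elsewhere.

Fix $x\in(0,1]$. Replace each observed or fresh point by $z^*$ independently with probability $1-x^{1/n}$. With probability $x$ no observed point is replaced, and the procedure then runs as on $(\ell,P)$. Validity on the new instance gives

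$$\alpha\ge x\big[x^\rho\,\mathbf P\{Y>\widehat q\}+(1-x^\rho)\,\mathbf P\{\widehat q<K\}\big].$$

Let $K\to\infty$, use $x(1-x^\rho)\le1$, and maximize over $x$. $\square$

**Proof of Theorem 6.** Let $E$ be the event that the check passes, and let $x=\mathbf P(E)$. We may assume $x>\alpha$. Put

$$M=\max_j\overline q_j,\qquad u(t)=\mathbf P\{M\le t\},\qquad v(t)=\mathbf P\{\min_j\overline q_j>t\}.$$

By the definition of $E$, we have $\mathbf P\{\max_j\underline q_j\le t\}\ge x-v(t)$. Also $F(t)=\mathbf EF_S(t)\ge(1-\beta)\mathbf P\{\underline q_1\le t\}$. Lemma 1 therefore gives

$$F(t)\ge(1-\beta)\,(x-v(t))_+^{\rho}-\eta.\tag{6}$$

Since $(x-v)_+^\rho\ge x^\rho-x^{\rho-1}v$, it follows that

$$\mathbf P\{Y>\widehat q\}=\mathbf E[1_E(1-F(M))]\le x-(1-\beta)x^{1+\rho}+\alpha^{\rho-1}\mathbf Ev(M)+\eta.$$

To bound $\mathbf Ev(M)$, let $A$ be the set of blocks with $\overline q\le t$. Lemma 2 gives $u(t)v(t)\le\zeta$, and hence $v\le\sqrt{\zeta/u}$ because $v\le 1$. Lemma 1, applied to $A$ and its complement, gives $u^\rho+v^\rho\le1+\eta$. The variable $u(M)$ is stochastically at least uniform, so

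$$\mathbf Ev(M)\le\min\Big\{\int_0^1\!\sqrt{\zeta/u}\,du,\ \int_0^{(1+\eta)^k}\!\!(1+\eta-u^{1/k})^k\,du\Big\}=\omega.$$

This proves validity. Finally, if $\|F_{S_j}-F\|_\infty\le\varepsilon/2$ for every $j$, then

$$\underline q_j\le Q_{1-\beta+\varepsilon/2}[F]\le\overline q_j\le Q_{1-\beta+2\varepsilon}[F].$$

A union bound gives the second claim. $\square$

**Proof of Theorem 7.** Choose $\beta\in(\beta',\beta^*)$, then $2\varepsilon<\beta-\beta'$, and $\rho'\in(\rho,1)$ with $\Psi_{\rho'}(\beta)<\alpha$. Regard $\ell$ as a function of $b=\lceil\rho'n\rceil$ arguments that ignores the last $b-m$, and run Algorithm 1 with blocks of size $b$. For a large fixed $B$, condition (3) holds for all large $n$. For the remaining $n$, return $\infty$.

By Theorem 6, it suffices to show that $\|F_T-F\|_\infty\to0$ in probability when $|T|=b$. For any sequence of half-lines $I$, Hoeffding's decomposition [9] gives

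$$\operatorname{var}F_T(I)=\sum_{j\ge1}a_j\binom mj\Big/\binom{|T|}j,\qquad a_j\ge0,\quad\sum_ja_j\le1,$$

where the $a_j$ do not depend on $|T|$. Taking $T=[n]$, CV-consistency forces $a_j\to0$ for each fixed $j$. For $|T|=b$, the variance is then at most $\sum_ja_j(m/b)^j\to0$. Apply this to open and closed half-lines ending at a finite grid of quantiles of $F$, and use monotonicity.

Now suppose $\gamma<\alpha$. Decreasing $\rho'$ and $\varepsilon$ if necessary, choose $\beta_0>2\varepsilon$ with $(1-\beta_0)/(1+\rho')>1-\alpha$. Run the check at both levels $\beta$ and $\beta_0$, marking the second by a subscript $0$. Let $E$ be the event that both checks pass, and let $x=\mathbf P(E)$. Return $M$ on $E$, and $M_0$ otherwise.

Write $r=b/n$. Inequality (6) holds with exponent $r$. At the second level, the same argument gives

$$F(t)\ge(1-\beta_0)\big(x+\mathbf P\{E^c,M_0\le t\}-v_0(t)\big)_+^r-\eta.$$

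Use $(y-v)_+^r\ge y^r-v^r$ and Jensen's inequality, and integrate over $E$ and $E^c$. The coverage is at least

$$(1-\beta)x^{1+r}+(1-\beta_0)\int_x^1y^r\,dy-2\omega^r-\eta\ \ge\ \min\Big\{1-\beta,\frac{1-\beta_0}{1+r}\Big\}-2\omega^r-\eta.$$

This exceeds $1-\alpha$ for large $B$ and $n$. On CV-consistent sequences, $\mathbf P(E)\to1$ as before. $\square$

Theorem 9 needs two more lemmas. The first says that a quantity on which subsamples agree is essentially non-random.

**Lemma 12 (Rigidity).** *Let $E$ be an event of $D$ with $\mathbf P(E)\ge\alpha$. Let $T$ be a uniform subset with $|T|/n$ converging in $(0,1)$, and let $\phi$ be symmetric. If $\phi(T)-c(D)\to0$ on $E$, then $c(D)-c_n\to0$ on $E$ for some constants $c_n$.*

*Proof.* Let $c_n$ be a median of $c(D)$ given $E$. For $a>0$, put $A=\{\phi\le c_n+a\}$. Then $U(A)\to1$ on $E\cap\{c\le c_n\}$, an event of probability at least $\alpha/2$. Also $U(A)\to0$ on $E\cap\{c>c_n+2a\}$. By Corollary 3(ii), the latter event has vanishing probability. The lower tail is handled in the same way. $\square$

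The second says that Corollary 3(i) survives conditioning on the Gaussian fluctuations of both samples. We use Hájek's theorem [8] in the following form. Draw a fraction tending to $c\in(0,1)$ of the numbers $y_i$ without replacement, where $\max_i|y_i-\bar y|\to0$ and $\sum_i(y_i-\bar y)^2\to V$. Then the centered sample sum converges in law to $N(0,c(1-c)V)$.

**Lemma 13 (Decoupling).** *Let $\mathbf E\psi=0$, $\|\psi\|_\infty\to0$ and $m\mathbf E\psi^2\to\sigma^2$. Let $E$ be a symmetric event of $D$, with $U(A)\to1$ on $E$. Along a subsequence, there are $x\in[0,1]$ and functions $0\le g\le x$ and $x^\rho\le g'\le1$ such that, for bounded continuous $f$,*

$$\mathbf E[1_Ef(\bar\Lambda)]\to\mathbf E[g(N)f(N)],\qquad\mathbf E[1_A(S)f(\Lambda(S))]\to\mathbf E[g'(N')f(N')],$$

*where $N\sim N(0,\rho\sigma^2)$ and $N'\sim N(0,\sigma^2)$.*

*Proof.* By the central limit theorem and weak compactness, the limits exist along a subsequence, with $g,g'$ taking values in $[0,1]$. If $\sigma=0$, Corollary 3(i) finishes the proof. Assume $\sigma>0$, and fix $\rho<u<v<1$.

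For $a\in\{\rho,u,v,1\}$, consider the first $\lfloor an\rfloor$ points, taking exactly $m$ when $a=\rho$. Let $X_a$ be their sum of $\psi$, and let $V_a$ be the fraction of their blocks outside $A$. The $X_a$ converge jointly to the values $W_a$ of a nondegenerate Brownian motion.

Choose $\kappa\to0$ with $\kappa>0$ and $\mathbf E[1_EV_1]\le\kappa^3$, and define

$$E_1=E,\quad E_v=\{V_v\le\kappa^2\},\quad E_u=\{V_u\le\kappa\},\quad E_\rho=\{V_\rho=0\}.$$

For consecutive $a<b$, symmetry and Markov's inequality give $\mathbf P(E_b\setminus E_a)\le\kappa$. Along a further subsequence, $\mathbf E[1_{E_a}f(X_a)]\to\mathbf E[g_a(W_a)f(W_a)]$ for functions $g_a$. Here $g_\rho=g'$, and $g_1$ is $g$ with rescaled argument.

The increment $X_b-X_a$ is independent of $(1_{E_a},X_a)$. Hence, for bounded continuous $f$ on $\mathbb R^2$,

$$\mathbf E[1_{E_a}f(X_a,X_b)]\to\mathbf E[g_a(W_a)f(W_a,W_b)].$$

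Next condition on the unordered first $\lfloor bn\rfloor$ points, which determine $1_{E_b}$ and $X_b$. By Hájek's theorem, $X_a$ has asymptotically the Brownian bridge law. Hence

$$\mathbf E[1_{E_b}f(X_a,X_b)]\to\mathbf E[g_b(W_b)f(W_a,W_b)].$$

It follows that $g_b(W_b)\le g_a(W_a)$ almost surely. As $(W_a,W_b)$ has a positive density on the plane, $\operatorname{ess\,sup}g_b\le\operatorname{ess\,inf}g_a$.

Use this for the two outer pairs, and use Corollary 3(i) with sizes $\lfloor un\rfloor$ and $\lfloor vn\rfloor$ for the middle pair:

$$\operatorname{ess\,inf}g'\ge\lim\mathbf P(E_u)\ge\lim\mathbf P(E_v)^{u/v}\ge(\operatorname{ess\,sup}g)^{u/v}.$$

Let $u\downarrow\rho$ and $v\uparrow1$, and take $x=\operatorname{ess\,sup}g$. $\square$

**Proof of Theorem 9, validity.** Suppose the claim fails. Then there is a sequence of instances with $n\to\infty$, $\delta\to0$ and miscoverage above $\alpha$. The symmetric event $E=\{\Delta\le\delta\}$ has probability above $\alpha$. We pass to subsequences freely, and use the equivariance of the algorithm under increasing affine maps. Let $(T,S)$ be a uniform disjoint pair.

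*Step 1: scale and shape are non-random.* Apply Lemma 12 to $\log s(T)$, defined arbitrarily when $s(T)=0$. After rescaling $\ell$, we have $s(T),s(D)\to1$ on $E$. Consequently $\mu(S)-\widehat\mu_T(S)\to0$ and $d_1(G_S,\bar G)\to0$ on $E$.

When $s(D)^2\le2$, the law $\bar G$ lies in the $d_1$-compact set of laws with second moment at most $2$. So its conditional distribution given $E$ has a limit. Lemma 12, applied to $\int f\,dG_S$ for bounded Lipschitz $f$, shows that this limit is a point mass at some $G$. Thus $d_1(G_S,G)\to0$ on $E$.

*Step 2: choosing one surrogate.* Call $(T,S)$ bad if $s(T)>2$ or $|\mu(S)-\widehat\mu_T(S)|>e_n$. Choose $e_n\to0$ slowly enough that $e_n\ge\delta$ and $\mathbf P(E,\text{bad})\le e_n^2$.

Fix the index set $T$. The variable $\mathbf P(E\mid Z_T)-\mathbf P(E,\text{bad}\mid Z_T)/e_n$ has mean at least $\alpha-e_n$. Hence, for large $n$, some value $z_T$ satisfies

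$$\mathbf P(E\mid z_T)\ge\alpha/2,\qquad\mathbf P(E,\text{bad}\mid z_T)\le e_n.\tag{7}$$

In particular $s(z_T)\le2$. Let $\Lambda=\widehat\mu_{z_T}$. This is a deterministic function, equal to a constant plus a sum of terms bounded by $2\delta$.

*Step 3: this surrogate fits on almost all of $E$.* Let $d(T)=\|\widehat\mu_T-\Lambda\|_{L^2(P^m)}$, and assume that $d(T)$ converges in law on $[0,\infty]$. Choose $r_n\to0$ so slowly that $e_n/r_n\to0$ and $\mathbf P\{d(T)\le r_n^2\}$ tends to the limiting mass at zero. Then

$$\lim_{a\downarrow0}\limsup_n\mathbf P\{r_n^2<d(T)\le a\}=0.\tag{8}$$

Put $A=\{S:|\mu(S)-\Lambda(S)|\le r_n\}$ and $X=\widehat\mu_T(S)-\Lambda(S)$. Condition on the points of $T$, with $s(T)\le2$. Then $X$ is a constant plus an iid sum with terms bounded by $4\delta$, and $\mathbf EX^2=d(T)^2$.

- If $d(T)\le r_n^2$, then $\mathbf P\{|X|>r_n/2\}\le4r_n^2$.
- If $d(T)>a$, then $\mathbf P\{|X|\le2r_n\}\to0$ uniformly. When $\operatorname{var}X\le r_n$, Chebyshev's inequality gives the bound $O(r_n/a^2)$. Otherwise the Berry–Esseen theorem gives $O((r_n+\delta)/\sqrt{r_n})$.

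Together with (8), these show that

$$1_A(S)-1\{d(T)\le r_n^2\}\to0\quad\text{on }E.\tag{9}$$

Since $\rho<1/2$, there is a fixed $J$ with $h+m+\lceil m/J\rceil\le n$ for large $n$. Join two independent uniform blocks by a chain $S_0,\dots,S_J$, exchanging at most $\lceil m/J\rceil$ randomly chosen indices at each step. Draw $T_i$ uniformly among the $h$-sets disjoint from $S_{i-1}\cup S_i$. By symmetry, $(T_i,S_{i-1})$ and $(T_i,S_i)$ are uniform disjoint pairs. So (9) gives $1_A(S_0)-1_A(S_J)\to0$ on $E$, that is, $U(A)(1-U(A))\to0$ on $E$.

On the symmetric event $E'=E\cap\{U(A)\le1/2\}$, we therefore have $U(A)\to0$. By symmetry, the same holds for the fraction computed from any fixed $n-h$ points. But by (7), that fraction for $n-h$ iid points tends to one on an event of probability at least $\alpha/2$. Corollary 3(ii), at ratio $2\rho<1$, gives $\mathbf P(E')\to0$. Hence $\mu(S)-\Lambda(S)\to0$ on $E$.

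*Step 4: the output.* Translate $\ell$ so that $\Lambda(S)=\sum_{i\in S}\psi(Z_i)$, with $\mathbf E\psi=0$ and $|\psi|\le4\delta$. The variance of $\mu(S)$ over blocks is at most $s(D)^2$. So for disjoint blocks, $\Lambda(S)-\Lambda(S')$ is bounded in probability on $E$. Since $\mathbf P(E)>\alpha$, the central limit theorem forces $m\mathbf E\psi^2$ to be bounded. Let its limit be $\sigma^2$.

Given $D$, Hájek's theorem shows that the law of $\Lambda(S)-\bar\Lambda$ tends to $N(0,(1-\rho)\sigma^2)$ in probability. On $E$, the difference $\mu(S)-\Lambda(S)$ tends to zero and its conditional variance is bounded in probability. Its conditional mean $\mu(D)-\bar\Lambda$ therefore tends to zero on $E$.

As $\lambda^2(1-\rho)\to1+\rho$, the law $H_D$ shifted by $-\bar\Lambda$ tends weakly on $E$ to $H=N(0,(1+\rho)\sigma^2)*G$. Put $q=Q_{1-\beta}[H]$. Lower semicontinuity of quantiles gives

$$\mathbf P\{E,\ \widehat q<\bar\Lambda+q+\varepsilon/2\}\to0.$$

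*Step 5: coverage.* Let $A'$ be the set of blocks with $|\mu(S)-\Lambda(S)|+d_1(G_S,G)\le r_n'$. Choose $r_n'\to0$ slowly enough that $U(A')\to1$ on $E$. Given an unordered fresh sample in $A'$, the law of $Y-\Lambda(\mathbf Z)$ is within $r_n'$ of $G$ in $d_1$.

Apply Lemma 13 to $E$ and $A'$, and take $N$, $N'$ and $\xi\sim G$ independent. Independence of $D$ and $\mathbf Z$, together with the portmanteau theorem, gives

$$
\begin{aligned}
\limsup\mathbf P\{Y>\widehat q\}&\le\mathbf E\Big[g(N)\big(1-g'(N')1\{N'+\xi-N\le q\}\big)\Big]\\
&\le x\big(1-x^\rho(1-\beta)\big)\le\Psi_\rho(\beta)<\alpha,
\end{aligned}
$$

because $N'+\xi-N\sim H$. This is a contradiction. $\square$

**Proof of Theorem 9, regular sequences.** Let $R(S)=\mu(S)-\Lambda(S)$. The squared distance in (4) equals $R(S)^2+d_2^2(G_S,G)$, so both terms vanish in mean. With the Lindeberg condition, this gives $s(T),s(D)\to1$ and $d_1(G_S,\bar G)\to0$ in probability.

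Write the Hoeffding decomposition as $R(S)=\sum_{I\subset S}r_{|I|}(Z_I)$, and put $a_j=\binom mj\mathbf Er_j^2$. Then $\sum_ja_j=\mathbf ER^2\to0$. Let $\bar r_j$ be the average of $r_j$ over $j$-subsets of $T$, and let $\bar r_j(z)$ be the average of $r_j(z,\cdot)$ over $(j-1)$-subsets. With $\bar\psi$ the mean of $\psi$ over $T$,

$$\mu(T;z)-\mu(T)=\psi(z)-\bar\psi+b(z)-c/m,$$

where $b(z)=\sum_{j\ge1}\binom{m-1}{j-1}\bar r_j(z)$ and $c=\sum_{j\ge1}j\binom mj\bar r_j$. Given the points of $T$, the variable $b(Z)$ is centered. By orthogonality and $m/h\to2\rho<1$,

$$m\,\mathbf Eb(Z)^2\le\sum_{j\ge1}j(m/h)^{j-1}a_j\to0,\qquad\mathbf Ec^2\le\sum_{j\ge1}j^2(m/h)^ja_j\to0.$$

So, with probability tending to one, clipping affects no point of $S$. On this event,

$$\widehat\mu_T(S)=\Lambda(S)+\operatorname*{avg}_{S'\subset T}R(S')+\sum_{i\in S}b(Z_i)-c=\mu(S)+o_{\mathbf P}(1).$$

Thus $\Delta\to0$ in probability. As in Step 4, the law $H_D$ shifted by $-\bar\Lambda$ tends to $H$. Uniqueness of its quantiles finishes the proof. $\square$

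**Proof of Theorem 11.** For attainability, fix a small $a>0$ and put $w'=(1+a)\bar w$. Keep each source point with probability $w1\{w\le w'\}/w'$. The kept points are iid from $\widetilde P(\cdot\mid w\le w')$. With probability tending to one, there are at least $n'=\lfloor m/((1+2a)\rho)\rfloor$ of them. If there are fewer, return $\infty$.

By (5), the law of the first $n'$ kept points is within $o(1)$ of $\widetilde P^{n'}$ in total variation, uniformly over instances. Apply Theorem 7 to them at error level $\alpha-a$. The result is valid for large $n$, and we return $\infty$ for the remaining $n$. Continuity of (1) gives the claim when $a$ is small.

For impossibility, let $C=\{w>(1-a)\bar w\}$. By (5), $m\widetilde P(C)\to\infty$, and

$$nP(C)\ge \frac n{2\bar w}\,\widetilde P\{(1-a)\bar w<w\le2\bar w\}\to\infty.$$

As in Theorem 4, choose a label that almost surely occurs in no sample or query, and set $\ell'=K$ on inputs containing it. Fix $x\in(0,1)$. Give each point in $C$ this label with probability $\theta=\log(1/x)/(nP(C))$. This leaves both marginals unchanged.

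Let $n_C$ and $m_C$ count the observed and fresh points in $C$. Validity, followed by $K\to\infty$, gives

$$\alpha\ge\mathbf E\Big[(1-\theta)^{n_C}\big(1\{\widehat q<\infty\}-(1-\theta)^{m_C}1\{Y\le\widehat q<\infty\}\big)\Big].$$

By the law of large numbers, $(1-\theta)^{n_C}\to x$ in probability. Since $\widetilde P(C)\ge(1-a)\bar wP(C)$, also $(1-\theta)^{m_C}\le x^{(1-a)\rho}+o_{\mathbf P}(1)$. If $\mathbf P\{\widehat q<\infty\}\to1$, any limit point $\beta$ of the miscoverage therefore satisfies $x-(1-\beta)x^{1+(1-a)\rho}\le\alpha$. Let $a\downarrow0$ and maximize over $x$. $\square$
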